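\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\col}{\mathrm{col}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Pow}{\mathrm{Pow}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}

\begin{document}
\title{Signal Subspace Methods Which Certify Their Own False Discovery Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the detection of impulsive interference in sensor array data when the signal subspace must be learned from the same contaminated record. Bassett and Oh bounded the false discovery rate of a group SLOPE detector for this problem, but their bound requires a nonrandom subspace estimate and penalty weights that depend on the unknown signal. We prove the same finite sample bound for a detector that computes both the subspace and the weights from the data. The bound holds for any independent noise with known distribution, with no restriction on the interference. Besides the number of sources, the detector needs only a bound $\kappa$ on the signal's peak-to-average power ratio. Under conditions on the noise, the signal strength and the angle between signal and interference, it asymptotically matches the power of an oracle that knows the subspace, provided the contaminated proportion stays below $1/\kappa$. In Gaussian noise this remains true when the number of channels is nearly the square of the number of observations. The threshold is sharp: from $1/\kappa$ on, every detector with the same error guarantee misses some arbitrarily strong interference.
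\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{irection} finding, frequency estimation and array calibration commonly begin with an estimate of the signal subspace. In radar, sonar and communications, short bursts of interference can corrupt this estimate, so one would like to find and discard the affected observations. The two tasks depend on each other. Interference is recognized by its energy outside the signal subspace, and an error in the subspace makes clean observations look contaminated.

Bassett and Oh \cite{BO} treat both tasks with a group SLOPE penalty \cite{slope,gslope}. Their main theorem bounds the false discovery rate (FDR) by $qn_0/n$, where $q$ is the nominal level and $n_0$ of the $n$ observations are clean. It has two hypotheses that a user cannot normally meet. The subspace estimate must be nonrandom, and the penalty weights must account for the part of the unknown signal that leaks out of the estimated subspace. Their experiments set this leakage to zero. With directed interference in $30\%$ of the observations and $q=0.1$, they report that half of the discarded observations are clean. Splitting the sample removes the first hypothesis, but it leaves the leakage unknown, and the training sample is itself contaminated.

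In this paper we remove both hypotheses. We estimate a smoothed count of the observations whose \emph{noiseless} value lies off a candidate subspace. Each contaminated observation adds between zero and one to this count, whatever its amplitude. Signal leakage adds to it in many observations at once. A small count therefore certifies small leakage, and the certificate determines valid weights.

Earlier FDR guarantees with an estimated null model concern different settings. For regression with an observed design, \cite{virouleau} proves asymptotic FDR control for SLOPE when the $k$ outliers have size at least of order $\sqrt{\log n}$ and $k\log(n/k)=o(\sqrt n)$. For scalar observations with a common unknown Gaussian null and arbitrary alternatives, the oracle can be mimicked when $k\ll n/\log n$ and cannot when $k\gg n/\log n$ \cite{RV}. One-sided scalar alternatives allow $k$ proportional to $n$, with a remainder in the FDR bound \cite{CDRV}. Conformal methods \cite{bates} give finite sample control from a clean, exchangeable calibration sample. Here no clean sample is available, and each clean observation has its own unknown mean. The FDR of \cite{diaz} counts falsely selected dimensions and is a different quantity.

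A second line of work concerns estimation. Outlier Pursuit \cite{XCS} recovers a noiseless subspace when the contaminated proportion is a small multiple of $1/\kappa$. Its error bounds in noise, like those of \cite{ransacplus}, scale with the noise level. When outliers carry the same noise as clean observations, a common mean can be estimated consistently despite a constant proportion of them \cite{KG,DIKP,DIKL}, and \cite{mspca} studies principal components under such mean shifts. To our knowledge, no earlier result gives finite sample FDR control with oracle power for an unknown signal subspace.

Several of our tools are borrowed. Counting nonzero means through the characteristic function follows \cite{JC}. Our Gaussian count adapts the combination of Chebyshev polynomials and the empirical Laplace transform in \cite{CDRV}. Candidates are certified to form scalar confidence intervals in \cite{WCG}, and paying for a nuisance confidence set out of the error budget is due to \cite{BB}. Our candidates come from random sample consensus \cite{ransac} after a dimension reduction, a two-stage design used in \cite{ransacplus}; see also \cite{DIKP}. What is new is the leakage certificate, the FDR bound it yields, and the exact threshold for oracle power.

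The remainder of this section gives the model, the estimator and a summary of results. Section~\ref{sec:comp} constructs the ingredients of the estimator. Section~\ref{sec:stat} bounds its FDR and studies its power. Section~\ref{sec:ex} gives examples and Section~\ref{sec:conc} concludes. Proofs are in the Supplementary Material.

\textbf{Notation}. We write $[n]=\{1,\dots,n\}$, $X^*$ for the conjugate transpose, $X_j$ for a column and $X_J$ for the columns indexed by $J$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. A \emph{candidate} is a rank $d$ orthogonal projection $P$, and $P^\perp=I-P$. The $r$th largest entry of $y$ is $y_{[r]}$. The quantile function of $Y$ is $F_Y^{-1}$, and $CN$ denotes the circular complex normal distribution.

\subsection{Signal Model}
As in \cite{BO}, an array with $m$ channels observes
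\begin{equation}\label{model}
X_j=u_j+\delta_j+\epsilon_j,\qquad u_j=A_0\,s(t_j),\qquad j\in[n].
\end{equation}
The matrix $A_0\in\mathbb C^{m\times d}$ has rank $d<m$. We let $P_0$ project onto $\col(A_0)$ and put $p=m-d$. The signal $u_j$ and the interference $\delta_j$ are deterministic and unknown. The noise vectors $\epsilon_j$ are independent, with known and possibly different distributions. The clean set is $H=\{j:\delta_j=0\}$. We write $n_0=|H|$, $k=n-n_0$ and $f=k/n$.

We assume that a number $\kappa\ge1$ is known for which
\begin{equation}\label{papr}
u_iu_i^*\preceq\kappa\,\Sigma\quad\text{for all }i\in[n],\qquad\text{where }\Sigma=\frac1n\sum_{j\in H}u_ju_j^*.
\end{equation}
This bounds the peak-to-average power ratio in every direction. It is essentially the column incoherence condition of \cite{XCS}. It does not constrain the overall signal strength. Theorem~\ref{thm:lower} shows that some bound of this kind is necessary. The \emph{leakage} of a candidate is $\nu(P)=\max_i\|P^\perp u_i\|^2$, and \eqref{papr} gives
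\begin{equation}\label{leak}
\Tr(P^\perp\Sigma)\le\nu(P)\le\kappa\,\Tr(P^\perp\Sigma).
\end{equation}

\subsection{Group SLOPE and the Step-Up Rule}
Fix a candidate $P$ and weights $\lambda_1\ge\lambda_2\ge\dots\ge0$. The \emph{SLOPE rule} discards the observations with nonzero columns in the matrix $\Delta$ that minimizes
\begin{equation}\label{obj}
\tfrac12\|P^\perp(X-\Delta)\|_F^2+\sum_r\lambda_r\,c_{[r]},\qquad c_j=\|\Delta_j\|.
\end{equation}
Equivalently, it discards the support of the SLOPE proximal operator applied to the residual norms $y_j=\|P^\perp X_j\|$ \cite{BO}. The \emph{step-up rule} \cite{BH} sets $R=\max\{r:y_{[r]}>\lambda_r\}$ and discards the $R$ observations with $y_j>\lambda_R$. If no such $r$ exists, it discards nothing. It always discards whatever the SLOPE rule discards \cite{slope}.

The theorem of \cite{BO} concerns the SLOPE rule with a nonrandom $P$ and $\lambda_r=\max_jF^{-1}_{\|P^\perp(u_j+\epsilon_j)\|}(1-qr/n)$. These weights involve the unknown $u_j$.

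\subsection{Certified Estimator for the Signal Subspace}
A \emph{counter} with resolution $\tau>0$ and size $v$ is a family of real measurable functions $\psi_j(P,x)$ such that, for every $j$, every candidate $P$ and every $\mu\in\mathbb C^m$,
\begin{equation}\label{counter}
\frac{\nu}{\nu+\tau}\le\EE\,\psi_j(P,\mu+\epsilon_j)\le\min\Big\{1,\frac\nu\tau\Big\},\qquad
\EE\,\psi_j(P,\mu+\epsilon_j)^2\le v^2,\qquad\text{where }\nu=\|P^\perp\mu\|^2.
\end{equation}
Its expectation is a smoothed indicator that $\mu$ lies off the subspace.

Permute the indices uniformly at random. The first $n_1$ form the training set $\mathcal T$, the next $n_2$ form the calibration set $\mathcal C$, and the rest form the test set $\mathcal U$. We call $\mathcal T\cup\mathcal C$ the \emph{pilot}. From the training observations, compute a list $\mathcal L$ of $B$ candidates by any method, for example the alternating minimization of \cite{BO}. Given $\alpha\in(0,1)$, score each candidate by
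\begin{equation}\label{score}
\hat f(P)=\max\Big\{0,\ \frac1{n_2}\sum_{j\in\mathcal C}\psi_j(P,X_j)+\frac{n_1}n+h\Big\},\qquad h=v\sqrt{\frac{B}{\alpha n_2}}.
\end{equation}
Our estimator $\hat P$ minimizes the score over $\mathcal L$. Its \emph{certificate} is
\begin{equation}\label{cert}
\hat\nu=\tau\,\frac{\kappa\hat f(\hat P)}{1-\kappa\hat f(\hat P)}\quad\text{if }\kappa\hat f(\hat P)<1,\qquad\hat\nu=\infty\quad\text{otherwise}.
\end{equation}

\subsection{Summary of Main Results}
\textbf{Contribution 1} (Computation). Counters exist for every noise distribution. In Gaussian noise with $d$ fixed, the whole procedure takes $O(nm+n\log n+m^2\,\mathrm{polylog}\,n)$ flops. The cost given in \cite{BO} is $O(nm^2+n\log n+m^3)$ per iteration.

\textbf{Contribution 2} (Statistical Error). With weights computed from $\hat P$ and $\hat\nu$, both rules satisfy $\FDR\le qn_0/n$. There is no remainder term, and no assumption beyond \eqref{model} and \eqref{papr}.

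\textbf{Contribution 3} (Sharp Threshold). Under the conditions of Theorem~\ref{thm:power}, if $f$ stays below $1/\kappa$ then $\hat P$ is consistent and the step-up rule asymptotically has at least the power of the oracle at any smaller level. If $f\ge1/\kappa$, no detector with the same FDR bound can guarantee this.

\section{Computation}\label{sec:comp}
The estimator needs a counter and a list. We begin with the counter. Identify $\mathbb C^m$ with $\mathbb R^{2m}$, put $\langle\omega,x\rangle=\Re(\omega^*x)$, and let $\varphi_j(\omega)=\EE e^{\mathrm i\langle\omega,\epsilon_j\rangle}$.

\begin{theorem}\label{thm:counter}
\begin{enumerate}[(a)]
\item Suppose that $\varphi_{\min}=\min\{|\varphi_j(\omega)|:j\in[n],\ \|\omega\|^2\le24m/\tau\}$ is positive. Let $\omega$ have $2m$ independent real coordinates, each the sum of two independent uniform variables on $[-\sqrt{3/\tau},\sqrt{3/\tau}]$. Then
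\[
\psi_j(P,x)=1-\Re\,\EE_\omega\frac{e^{\mathrm i\langle P^\perp\omega,x\rangle}}{\varphi_j(P^\perp\omega)}
\]
is a counter with resolution $\tau$ and size $1+1/\varphi_{\min}$.
\item Suppose that $\epsilon_j\sim CN(0,\sigma^2I)$. For an integer $K\ge1$, put $\beta=1/(2K\sqrt p)$ and define $c_1,\dots,c_K$ by $\sum_lc_lx^l=x\,U_{K-1}(\sqrt x)^2/K^2$, where $U_{K-1}$ is the Chebyshev polynomial of the second kind. Then
\[
\psi_j(P,x)=1-\sum_{l=1}^K\frac{c_l}{(1-l\beta)^p}\exp\Big(-\frac{l\beta}{1-l\beta}\,\frac{\|P^\perp x\|^2}{\sigma^2}\Big)
\]
is a counter with resolution $\tau=6\sigma^2K\sqrt p/(K^2+2)$ and size $9^K$.
\end{enumerate}
\end{theorem}

Characteristic functions are continuous and equal one at the origin, so part (a) applies to every noise distribution once $\tau$ is large enough. If they have no zeros, it applies for every $\tau$. The size in part (b) does not depend on $m$. For $K=1$, the count is the correntropy criterion of \cite{he}, up to an affine change.

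We next build a list for Gaussian noise. Put $\bar N=\lceil\log^5n\rceil$, $L=\lceil n^{1/4}\rceil$, $D_N=\lceil\sqrt{mN}\rceil$ and $n_1=D_{\bar N}+L\bar N$. Let $V_N$ be the span of the first $D_N$ training observations. Cut the last $L\bar N$ training observations into $L$ blocks of length $\bar N$. For each block and each $N$ with $d\le N\le\bar N$, project the first $N$ observations of the block onto $V_N$. Add to $\mathcal L$ the projection onto their $d$ leading left singular vectors.

Interference can only enlarge the span of the clean observations, so $V_N$ nearly contains the signal. Inside $V_N$, one short clean block is enough.

\begin{theorem}\label{thm:list}
Fix $d$, $\kappa$ and $\gamma\in(0,1)$, and let $n\to\infty$. Suppose that \eqref{papr} holds, $\epsilon_j\sim CN(0,\sigma^2I)$, $m\le n^{2-\gamma}$ and $1\le k\le n/2$. Then, for arbitrary interference, the list above satisfies
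\[
\min_{P\in\mathcal L}\nu(P)=\sigma^2\sqrt m\;O_P\Big(\sqrt{f/\log n}+\log^{-5/2}n\Big).
\]
\end{theorem}

Algorithm~\ref{alg} collects the steps. Consider its cost with this list, the Gaussian counter with $K\le\log n$, and $n_2=\lceil\sqrt n\rceil$. Up to powers of $\log n$, bases of the spaces $V_N$ cost $m^2$ flops, the candidates cost $n^{1/4}m^{3/2}\le m^2+m\sqrt n$, and the scores cost $n^{3/4}m$. Testing costs $O(nm+n\log n)$ if a quantile evaluation counts as one operation. This gives the total in Contribution~1.

\begin{algorithm}
\caption{Certified detection of interference.}\label{alg}
\begin{algorithmic}[1]
\State Draw $\mathcal T$, $\mathcal C$ and $\mathcal U$, and compute $\mathcal L$ from $X_{\mathcal T}$.
\State Choose $\hat P\in\mathcal L$ to minimize \eqref{score}, and compute $\hat\nu$ from \eqref{cert}.
\State If $\hat\nu=\infty$, discard nothing and stop.
\State Compute weights from \eqref{weights}, or from \eqref{gweights} in Gaussian noise.
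\State Apply the SLOPE rule or the step-up rule to $y_j=\|\hat P^\perp X_j\|$, $j\in\mathcal U$.
\end{algorithmic}
\end{algorithm}

\section{Statistical Performance}\label{sec:stat}
If a detector discards the set $\mathcal R$, its false discovery rate and power are
\[
\FDR=\EE\,\frac{|\mathcal R\cap H|}{\max\{|\mathcal R|,1\}},\qquad\Pow=\EE\,\frac{|\mathcal R\setminus H|}{k}.
\]
Expectations are over the noise and any randomization in the detector. The following is our main result.

\begin{theorem}\label{thm:fdr}
Assume \eqref{model} and \eqref{papr}. Let $q\in(0,1)$, $0<\alpha<q/\kappa$ and $q'=q-\kappa\alpha$. Run Algorithm~\ref{alg} with any counter, any method for the list, and any $n_1\ge0$ and $n_2\ge1$ with $n_1+n_2<n$.
\begin{enumerate}[(a)]
\item With probability at least $1-\alpha$,
\begin{equation}\label{sandwich}
\nu(\hat P)\le\hat\nu\qquad\text{and}\qquad\hat f(\hat P)\le f+\min_{P\in\mathcal L}\frac{\nu(P)}\tau+\frac{2n_1}n+2h.
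\end{equation}
\item Holding $\hat P$ fixed in the quantile, take
\begin{equation}\label{weights}
\lambda_r=\sqrt{\hat\nu}+\max_{j\in[n]}F^{-1}_{\|\hat P^\perp\epsilon_j\|}\Big(1-\frac{q'r}n\Big).
\end{equation}
Then the SLOPE rule and the step-up rule both satisfy
\begin{equation}\label{fdr}
\FDR\le q\,\frac{n_0}n.
\end{equation}
\end{enumerate}
\end{theorem}

A poor list or heavy contamination makes $\hat\nu$ large. This costs power but does not affect \eqref{fdr}. In Gaussian noise, smaller weights suffice.

\begin{corollary}\label{cor}
If $\epsilon_j\sim CN(0,\sigma^2I)$, then \eqref{fdr} also holds with
\begin{equation}\label{gweights}
\lambda_r^2=\frac{\sigma^2}2\,F^{-1}_{\chi^2_{2p}(2\hat\nu/\sigma^2)}\Big(1-\frac{q'r}n\Big),
\end{equation}
where $\chi^2_{2p}(\cdot)$ has $2p$ degrees of freedom and the indicated noncentrality.
\end{corollary}

The corresponding corollary of \cite{BO} uses the central distribution and assumes that the subspace is known exactly.

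\begin{remark}
The pilot can be tested too, provided $2(n_1+n_2)\le n$ and $2\kappa\alpha<q$. Run the algorithm again with the next $n_1+n_2$ indices of the permutation as its pilot and the first pilot as its test set. If both runs use $q'=q-2\kappa\alpha$, the union of their discarded sets satisfies \eqref{fdr}.
\end{remark}

We now turn to power. The \emph{oracle} at level $q_0$ knows $P_0$. It applies the step-up rule to all $n$ observations with $\lambda_r=\max_jF^{-1}_{\|P_0^\perp\epsilon_j\|}(1-q_0r/n)$. Its power $\Pow^\circ(q_0)$ is at least that of the detector of \cite{BO} given the true subspace. We consider sequences of problems with $n\to\infty$ in which the interference does not become parallel to the signal subspace:
\begin{equation}\label{angle}
\big|\{j:\|\delta_j\|>a_n\|P_0^\perp\delta_j\|\}\big|=o(k)\quad\text{for every sequence }a_n\to\infty.
\end{equation}
This places no upper or lower bound on the amplitudes $\|\delta_j\|$.

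\begin{theorem}\label{thm:power}
Fix $d$, $\kappa$, $q$ and $\gamma\in(0,1)$. Assume \eqref{papr}, \eqref{angle} and $1\le k\le(1-\gamma)n/\kappa$. Run Algorithm~\ref{alg} with the step-up rule, $n_2=\lceil\sqrt n\rceil$ and $\alpha=1/\log n$, in either of the following settings.
\begin{enumerate}[(a)]
\item The noise is $CN(0,\sigma^2I)$, $m\le n^{2-\gamma}$ and $\Sigma\succeq\gamma\sigma^2\sqrt m\,P_0$. Use the list of Theorem~\ref{thm:list}, the counter of Theorem~\ref{thm:counter}(b) with $K=\lceil\log^{1/4}n\rceil$, and the weights \eqref{gweights}.
\item The matrix $A_0$ is fixed, $\gamma P_0\preceq\Sigma\preceq P_0/\gamma$ and $k\ge\gamma n$. The $\epsilon_j$ share a fixed density whose characteristic function has no zeros. Use $n_1=0$, a smallest $(1/\log n)$-net of the candidates in spectral norm as the list, and the weights \eqref{weights}. Use the counter of Theorem~\ref{thm:counter}(a), with $\tau\to0$ so slowly that $\tau\ge1/\log n$ and $v\le\log n$.
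\end{enumerate}
Then $\|\hat P-P_0\|\to0$ in probability, and for every fixed $q_0\in(0,q)$,
\[
\liminf_{n\to\infty}\big(\Pow-\Pow^\circ(q_0)\big)\ge0.
\]
\end{theorem}

Setting (a) ranges from a single impulse to a constant proportion of them, with tuning that does not depend on $k$. It allows the signal-to-noise ratio per channel to vanish like $m^{-1/2}$. Setting (b) includes Student and isotropic stable noise, and requires no moments. The next theorem shows that $1/\kappa$ cannot be improved. Its proof exchanges the roles of signal and interference, as in the identifiability arguments of robust subspace recovery \cite{XCS}.

\begin{theorem}\label{thm:lower}
Fix the noise distributions, $\kappa$ and an integer $k\ge n/\kappa$.
\begin{enumerate}[(a)]
\item Suppose a detector satisfies \eqref{fdr} whenever \eqref{papr} holds. Take any signal and any clean set of size $n-k$ satisfying \eqref{papr}, a unit vector $e\perp\col(A_0)$, and $\delta_j=be-u_j$ for $j\notin H$. Then $\PP(\mathcal R\ne\emptyset)\le q$ for every $b>0$, while the oracle's power tends to one as $b\to\infty$.
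\item Let $k\le n/(d+1)$. Suppose only that $\FDR\le q$ whenever \eqref{papr} holds and exactly $k$ observations are contaminated. Then there are such problems with $\PP(\mathcal R\ne\emptyset)\le2q$ and oracle power arbitrarily close to one.
\end{enumerate}
\end{theorem}

The interference in part (a) obeys \eqref{angle} once $b\ge\max_j\|u_j\|$, so the failure is due to the proportion alone. Taking $\kappa=n$ and $k=1$ shows why \eqref{papr} is needed. A detector that satisfies \eqref{fdr} for all signals finds this single impulse with probability at most $q$, however strong it is.

\section{Examples}\label{sec:ex}
The examples here are analytical, and we report no simulations.

\subsection{A Tone with Random or Directed Interference}
Take one source of constant modulus in Gaussian noise, with the array and the signal amplitude fixed. Then $u_iu_i^*=(n/n_0)\Sigma$, so $\kappa=2$ is valid whenever at least half of the observations are clean. Theorem~\ref{thm:fdr} holds throughout that range.

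Now condition on the interference in any of the three experiments of \cite{BO}. For the two directed interferers, $\|\delta_j\|/\|P_0^\perp\delta_j\|$ is a finite constant, so \eqref{angle} holds. For isotropic interference, \eqref{angle} holds almost surely by the law of large numbers. Theorem~\ref{thm:power} therefore applies at every contamination probability in $(0,1/2)$. This includes the value $0.3$ mentioned in the introduction.

\subsection{A Single Strong Impulse}
One might hope to prove \eqref{fdr} for the estimator of \cite{BO}, which minimizes \eqref{obj} jointly in $P$ and $\Delta$. This is not possible, even for a tone. The cause is the sensitivity of convex penalties to leverage points, which is known in regression \cite{SO}.

\begin{proposition}\label{prop}
Let $d=1$ and $n\ge2$, and fix the noise distributions and weights with $\lambda_1>0$. For orthonormal $e_1,e_2$, take $u_j=be_1$ for all $j$, $\delta_1=b'e_2$, and no other interference. Any joint minimizer of \eqref{obj} has
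$\liminf_{b\to\infty}\liminf_{b'\to\infty}\FDR\ge(n-1)/n$.
\end{proposition}

\section{Conclusion}\label{sec:conc}
We have shown that the bound $\FDR\le qn_0/n$ can be kept, for arbitrary known noise, when the subspace and the weights are learned from contaminated data. We have also identified $1/\kappa$ as the contaminated proportion up to which this guarantee is compatible with oracle power.

The power theorem is narrower than the FDR bound. It concerns the step-up rule with fixed $\kappa$, and outside Gaussian noise it needs a fixed array and a nonvanishing proportion of interference. Our bounds converge only logarithmically in the Gaussian case, and the tuning was chosen for the proof. Practical tuning and an unknown noise level are left open.

\section*{Supplementary Material}

\subsection*{Proof of Theorem~\ref{thm:counter}}
Put $Q(x)=U_{K-1}(\sqrt x)^2/K^2\ge0$ and $\zeta=(K^2-1)/3$. We first show that
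\begin{equation}\label{fejer}
1-\zeta(1-x)\le Q(x)\le\frac1{1+\zeta(1-x)},\qquad0\le x\le1.
\end{equation}
This is clear if $K=1$ or $x=1$. Otherwise write $x=\cos^2\vartheta$ with $0<\vartheta\le\pi/2$, so that
\[
Q(x)=\frac{\sin^2K\vartheta}{K^2\sin^2\vartheta}=\frac1{K^2}\sum_{i,l=0}^{K-1}\cos\big(2(i-l)\vartheta\big).
\]
Since $|\sin l\vartheta|\le|l|\sin\vartheta$ for integers $l$, we have $1-Q\le2K^{-2}\sum_{i,l}(i-l)^2\sin^2\vartheta=\zeta\sin^2\vartheta$. This is the lower bound. If $\vartheta\ge\pi/K$, then $K\sin\vartheta\ge2$, so $K^2\sin^2\vartheta\ge1+\zeta\sin^2\vartheta$ and the upper bound follows. If $\vartheta<\pi/K$, use the classical identity
\[
K^2\csc^2K\vartheta=\csc^2\vartheta+\sum_{l=1}^{K-1}\csc^2(\vartheta+l\pi/K).
\]
The last sum is even and convex on $(-\pi/K,\pi/K)$, and equals $\zeta$ at zero. It is therefore at least $\zeta$. Multiplying by $\sin^2\vartheta$ completes the proof of \eqref{fejer}.

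(a) Taking $\vartheta=|t|/K$ and $K\to\infty$ in \eqref{fejer} gives $1-t^2/3\le(\sin t/t)^2\le1/(1+t^2/3)$. Let $b=\sqrt{3/\tau}$, and let $x_1,\dots,x_{2m}$ be the real coordinates of $P^\perp\mu$. Since $\|P^\perp\omega\|^2\le24m/\tau$, we have $|\psi_j|\le1+1/\varphi_{\min}$. By Fubini's theorem,
\[
1-\EE\,\psi_j(P,\mu+\epsilon_j)=\Re\,\EE_\omega e^{\mathrm i\langle\omega,P^\perp\mu\rangle}=\prod_{l=1}^{2m}\Big(\frac{\sin bx_l}{bx_l}\Big)^2.
\]
The factors lie in $[0,1]$ and $\sum_lb^2x_l^2/3=\nu/\tau$. Hence the product lies between $\max\{0,1-\nu/\tau\}$ and $1/(1+\nu/\tau)$, which gives \eqref{counter}.

(b) By scaling, take $\sigma=1$. The variable $T=\|P^\perp(\mu+\epsilon_j)\|^2$ has Laplace transform $\EE e^{-sT}=(1+s)^{-p}e^{-s\nu/(1+s)}$. For $0<b\le1/(2\sqrt p)$, the variable $Z_b=(1-b)^{-p}e^{-bT/(1-b)}$ therefore satisfies
\[
\EE Z_b=e^{-b\nu},\qquad\EE Z_b^2\le(1-b^2)^{-p}\le4/3.
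\]
Thus $\EE\psi_j=1-xQ(x)\le1$ with $x=e^{-\beta\nu}$. Note that $(1+\zeta)\beta=1/\tau$. By \eqref{fejer},
\[
1-xQ(x)\le(1+\zeta)(1-x)\le\frac\nu\tau,\qquad xQ(x)\le\frac1{e^{\beta\nu}+\zeta(e^{\beta\nu}-1)}\le\frac1{1+\nu/\tau}.
\]
The recursion $U_{l+1}(x)=2xU_l(x)-U_{l-1}(x)$ shows that the absolute coefficients of $U_l$ sum to at most $3^l$. Hence $\sum_l|c_l|\le9^{K-1}$, and Minkowski's inequality gives $(\EE\psi_j^2)^{1/2}\le1+\sqrt{4/3}\cdot9^{K-1}\le9^K$. \qed

\subsection*{Proof of Theorem~\ref{thm:list}}
Take $\sigma=1$. We may assume $\Sigma\ne0$, since otherwise every leakage is zero. Set $N=\min\{\bar N,\lfloor\log n/(24f)\rfloor\}$, $D=D_N$ and $V=V_N$, and let $P_V$ project onto $V$. Both $N$ and $D$ tend to infinity, and $n_1\le n/4$ for large $n$. By \eqref{leak}, it suffices to find $P\in\mathcal L$ with $\Tr(P^\perp\Sigma)=O_P(\sqrt{m/N})$.

\emph{A clean block.} Given the earlier indices, each training index is contaminated with probability at most $4f/3\le2/3$. Since $1-x\ge e^{-2x}$ on $[0,2/3]$, the first $N$ indices of a block are all clean with conditional probability at least $e^{-3fN}\ge n^{-1/8}$. Some block has this property with probability at least $1-\exp(-n^{1/8})$. Let $J$ consist of these $N$ indices in the first such block. By symmetry, $J$ is a uniform $N$-subset of $H$. Let $G$ be the set of clean indices among the first $D$ training indices.

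\emph{The samples represent the signal.} Let $M$ have columns $u_j$. Work on the range of $\Sigma$, and put $w_j=\Sigma^{-1/2}u_j$ for $j\in H$ and $w_j=0$ otherwise. Then $\frac1n\sum_jw_jw_j^*=I$, and \eqref{papr} gives $\|w_j\|^2\le\kappa$. Hence $\frac1n\sum_j\|w_j\|^4\le\kappa d$. Sampling without replacement does not increase the variance of a sample mean, so
\[
\EE\Big\|\frac1D\sum_{j\in G}w_jw_j^*-I\Big\|_F^2\le\frac{\kappa d}D,\qquad
\EE\Big\|\frac1N\sum_{j\in J}w_jw_j^*-\frac n{n_0}I\Big\|_F^2\le\frac{2\kappa d}N,
\]
where the second expectation is conditional on the existence of $J$. With probability tending to one,
\begin{equation}\label{repr}
M_GM_G^*\succeq\tfrac D2\Sigma,\qquad M_JM_J^*\succeq\tfrac N2\Sigma.
\end{equation}
These events depend only on the permutation, on which we now condition.

\emph{Leakage out of $V$.} Let $E_G=X_G-M_G$, and let $\Pi_G$ project onto the row space of $M_G$, which has dimension at most $d$. Since $P_V^\perp X_G=0$, we have $P_V^\perp M_G=-P_V^\perp E_G\Pi_G$. Also $\EE\|E_G\Pi_G\|_F^2\le md$. By \eqref{repr},
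\begin{equation}\label{outV}
\|P_V^\perp\Sigma^{1/2}\|_F^2=O_P(m/D)=O_P(\sqrt{m/N}).
\end{equation}

\emph{Leakage within $V$.} Condition also on $V$, whose dimension is $D'=\min\{m,D\}\ge d$ almost surely. Write $P_VX_J=Z+E$ with $Z=P_VM_J$. The columns of $E$ are independent standard complex Gaussian vectors in $V$. Let $P$ be the candidate computed from $Z+E$; its range lies in $V$. Let $P_1$ be a candidate whose range lies in $V$ and contains $\col(Z)$, and let $\Pi$ project onto the row space of $Z$. Optimality of the truncated singular value decomposition gives $\|P^\perp(Z+E)\|_F^2\le\|P_1^\perp E\|_F^2$. Expanding, and using $\Tr((P-P_1)P_V)=0$,
\[
\|P^\perp Z\|_F^2\le2\|P^\perp Z\|_F\|E\Pi\|_F+\Tr\big((P-P_1)(EE^*-NP_V)\big).
\]
It follows that $\|P^\perp Z\|_F^2\le4\|E\Pi\|_F^2+4d\|EE^*-NP_V\|$. Here $\EE\|E\Pi\|_F^2\le dD'$. The Gaussian covariance bound \cite[Thm.~4.6.1]{V}, applied to the stacked real and imaginary parts, gives $\|EE^*-NP_V\|=O_P(D'+\sqrt{D'N})$. Since $D'\le2\sqrt{mN}$ and $D'\le m$, we obtain $\|P^\perp Z\|_F^2=O_P(\sqrt{mN})$. By \eqref{repr}, $\|P^\perp P_V\Sigma^{1/2}\|_F^2=O_P(\sqrt{m/N})$. Combining this with \eqref{outV} and
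\[
\Tr(P^\perp\Sigma)^{1/2}\le\|P^\perp P_V\Sigma^{1/2}\|_F+\|P_V^\perp\Sigma^{1/2}\|_F
\]
proves the theorem. \qed

\subsection*{Proof of Theorem~\ref{thm:fdr} and the Remark}
(a) For a fixed candidate, let $g_j(P)=\EE\,\psi_j(P,X_j)\in[0,1]$ and $g(P)=\frac1n\sum_jg_j(P)$. Contaminated indices contribute between $0$ and $f$ to $g(P)$. Applying \eqref{counter} and \eqref{leak} to the clean indices gives
\begin{equation}\label{key}
\frac1\kappa\cdot\frac{\nu(P)}{\nu(P)+\tau}\le\frac{\Tr(P^\perp\Sigma)}{\nu(P)+\tau}\le g(P)\le f+\frac{\nu(P)}\tau.
\end{equation}
Condition on the training indices, the training observations and the list. The average $g'(P)$ of $g_j(P)$ over $j\notin\mathcal T$ satisfies $|g'(P)-g(P)|\le n_1/n$. The calibration indices $j_1,\dots,j_{n_2}$ are a simple random sample from outside $\mathcal T$. Each $\psi_{j_l}(P,X_{j_l})$ has mean $g'(P)$ and variance at most $v^2$. By independence of the noise, the covariance of two such terms equals that of $g_{j_1}(P)$ and $g_{j_2}(P)$, which is nonpositive under sampling without replacement. Their average thus has variance at most $v^2/n_2$. By Chebyshev's inequality and a union bound, with probability at least $1-\alpha$ it is within $h$ of $g'(P)$ for every $P\in\mathcal L$. On this event,
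\[
g(P)\le\hat f(P)\le g(P)+2n_1/n+2h\qquad\text{for all }P\in\mathcal L.
\]
The left inequality and \eqref{key} give $\nu(\hat P)/(\nu(\hat P)+\tau)\le\kappa\hat f(\hat P)$, and so $\nu(\hat P)\le\hat\nu$. The right inequality, \eqref{key} and the minimality of $\hat f(\hat P)$ give the rest of \eqref{sandwich}.

(b) Both rules have the following property. For each $j\in\mathcal U$ there is an integer $R_j\ge1$, determined by the weights and the other residual norms, such that
\begin{equation}\label{loo}
j\in\mathcal R\quad\Longrightarrow\quad|\mathcal R|=R_j\ \text{ and }\ y_j>\lambda_{R_j}.
\end{equation}
For the step-up rule, $R_j$ is the number discarded when $y_j$ is replaced by $\infty$. For the SLOPE rule, \eqref{loo} is \cite[Lemmas B.1 and B.2]{slope}, with $R_j-1$ the number discarded when $y_j$ and $\lambda_1$ are deleted.

Condition on the permutation, the pilot observations and the list. Then $\hat P$, $\hat\nu$ and the weights are fixed. The test noise vectors remain independent with their original distributions. Suppose $\nu(\hat P)\le\hat\nu<\infty$. A clean $j\in\mathcal U$ has $y_j\le\sqrt{\hat\nu}+\|\hat P^\perp\epsilon_j\|$, so
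\begin{equation}\label{tail}
\PP(y_j>\lambda_r)\le q'r/n\quad\text{for all }r.
\end{equation}
As in \cite{slope,BO}, independence of $y_j$ and $R_j$ now gives
\[
\EE\,\frac{\mathbf 1\{j\in\mathcal R\}}{\max\{|\mathcal R|,1\}}\le\sum_r\frac1r\,\PP(y_j>\lambda_r)\,\PP(R_j=r)\le\frac{q'}n.
\]
Nothing is discarded when $\hat\nu=\infty$, and a proportion is at most one. Removing the conditioning,
\begin{equation}\label{fdrsplit}
\FDR\le q'\,\frac{\EE|\mathcal U\cap H|}n+\PP\big(\nu(\hat P)>\hat\nu\big).
\end{equation}
If every $u_j$ is zero, the last probability is zero. Otherwise, taking traces in \eqref{papr} gives $\max_i\|u_i\|^2\le\kappa(n_0/n)\max_i\|u_i\|^2$, so
\begin{equation}\label{n0}
\kappa n_0\ge n.
\end{equation}
In both cases the last term of \eqref{fdrsplit} is at most $\kappa\alpha n_0/n$. This proves \eqref{fdr}.

For the Remark, \eqref{fdrsplit} holds for each run, and the two test sets partition $[n]$. The false discovery proportion of the union is at most the sum of the two proportions. The total is at most $(q'+2\kappa\alpha)n_0/n$. \qed

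\subsection*{Gaussian Tails and the Proof of Corollary~\ref{cor}}
For $\epsilon\sim CN(0,I_p)$ and $\|\mu\|^2=\nu$, write $\bar F_\nu(t)=\PP(\|\mu+\epsilon\|>t)$. For $z\in(0,1)$, define $t(z)$ by $\bar F_0(t(z))=z$.

\begin{lemma}\label{lem}
The following hold for all $p\ge1$.
\begin{enumerate}[(i)]
\item $0\le\partial_\nu\bar F_\nu(t)\le p^{-1/2}$.
\item $t(z)^2\le p+2\sqrt p\log(e/z)$ and $\bar F_\nu(t(z))\le z\exp\big(2\nu\log(e/z)/\sqrt p\big)$.
\item For fixed $C>1$, $\sup_{p,\nu}\big[\bar F_\nu(t(Cz))-\bar F_\nu(t(z))\big]\to0$ as $z\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Gamma_l$ be a gamma variable with shape $l$ and unit scale. Then $\|\mu+\epsilon\|^2$ is distributed as $\Gamma_{p+W}$, where $W$ is an independent Poisson variable with mean $\nu$. Put $G_l=\PP(\Gamma_l>t^2)=\sum_{i<l}e^{-t^2}t^{2i}/i!$.

(i) We have $\partial_\nu\bar F_\nu(t)=\EE[G_{p+W+1}-G_{p+W}]$ and $0\le G_{l+1}-G_l\le e^{-l}l^l/l!\le l^{-1/2}$.

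(ii) Take $t=t(z)$ and $s=1/(2\sqrt p)$. Then $\EE e^{s(\Gamma_p-p)}=(e^{-s}/(1-s))^p\le e^{ps^2}\le e$. Jensen's inequality gives
\[
t^2\le\EE[\Gamma_p\mid\Gamma_p>t^2]\le p+2\sqrt p\log(e/z).
\]
The conditional mean equals $pG_{p+1}/G_p$, so $G_{p+1}/G_p\le1+x$ with $x=2\log(e/z)/\sqrt p$. The Poisson distribution function is log-concave, so $G_{l+1}/G_l$ is nonincreasing in $l$. Hence $\bar F_\nu(t)\le z\,\EE(1+x)^W=ze^{\nu x}$.

(iii) The density $\phi_l(t)\propto t^{2l-1}e^{-t^2}$ of $\sqrt{\Gamma_l}$ has mode $t_l=\sqrt{l-1/2}$. The function $-(\log\phi_l)''$ is at least $2$ everywhere and at most $4$ on $[t_l,\infty)$. Therefore
\[
\phi_l(t)\le\phi_l(t_l)e^{-(t-t_l)^2}\ \ (t>0),\qquad\phi_l(t)\ge\phi_l(t_l)e^{-2(t-t_l)^2}\ \ (t\ge t_l).
\]
Integrating gives $\pi^{-1/2}\le\phi_l(t_l)\le2$. So $\|\mu+\epsilon\|$ has density at most $2$, and $t(z)-t_p\to\infty$ uniformly in $p$ as $z\to0$. By log-concavity, $\phi_p(t)/\bar F_0(t)\ge-(\log\phi_p)'(t)\ge2(t-t_p)$ for $t>t_p$. Integrating this from $t(Cz)$ to $t(z)$ gives, for small $z$,
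\[
\log C\ge2\big(t(Cz)-t_p\big)\big(t(z)-t(Cz)\big).
\]
Thus $t(z)-t(Cz)\to0$ uniformly in $p$, and the density bound finishes the proof.
\end{proof}

By part (i), $\bar F_\nu$ is nondecreasing in $\nu$. The weights \eqref{gweights} therefore satisfy \eqref{tail} whenever $\nu(\hat P)\le\hat\nu$. The rest of the proof of Theorem~\ref{thm:fdr} is unchanged, which proves Corollary~\ref{cor}.

\subsection*{Proof of Theorem~\ref{thm:power}}
Fix $q_1\in(q_0,q)$ and $\eta\in(0,1)$, and note that $q'\to q$. Put $\theta=\|\hat P-P_0\|$ and $y_j^\circ=\|P_0^\perp X_j\|$. Let $t(z)$ be the $(1-z)$-quantile of $\|P_0^\perp\epsilon_1\|$, whose distribution is continuous. Projections of equal rank satisfy $\theta=\|\hat P^\perp P_0\|$. So if $\Sigma\succeq\rho P_0$, then \eqref{leak} gives
\begin{equation}\label{theta}
\rho\,\theta^2\le\Tr(\hat P^\perp\Sigma)\le\nu(\hat P).
\end{equation}
Call $j$ \emph{regular} if $\|\delta_j\|\le a\|P_0^\perp\delta_j\|$, where $a\to\infty$ is chosen below. By \eqref{angle}, only $o(k)$ indices are irregular. The pilot has size $o(n)$, and its expected number of contaminated indices is $o(k)$.

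Let $\PP'$ denote probability given the permutation and the pilot observations. We first find an event determined by these, with probability tending to one, on which $\theta\to0$ and the following hold for large $n$, uniformly in $z\in[\eta f,1)$:
\begin{align}
&\lambda_r\le t(z)\quad\text{whenever }r\ge nz/q_1,\label{P1}\\
&\PP'(y_j>t(z))\ge\PP(y_j^\circ>t(z))-o(1)\quad\text{uniformly over regular }j\in\mathcal U.\label{P2}
\end{align}

\emph{Setting (a).} Take $\sigma=1$ and $a=\log\log n$. By \eqref{n0}, $k<n_0$, so Theorem~\ref{thm:list} applies. We have $p\ge m/(d+1)$ and $\tau\asymp\sqrt m\log^{-1/4}n$. Both $n_1/n$ and $h=n^{-1/8+o(1)}$ are $O(n^{-c})$ for some $c>0$. By \eqref{sandwich} and Theorem~\ref{thm:list}, $\hat f(\hat P)\le f+o_P(1)$. Hence $1-\kappa\hat f(\hat P)\ge\gamma/2$ with probability tending to one, and the same two results give
\[
\hat\nu=\sqrt p\;O_P\big(\sqrt f\log^{-1/4}n+\log^{-5/2}n\big).
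\]
Put $\ell=\log(e/f)\le\log(en)$ and $\xi=\log^{-1/10}n$. Since $\sqrt f\,\ell^2$ is bounded, the event
\[
\nu(\hat P)\le\hat\nu\le\xi^2\sqrt p/\ell^2
\]
has probability tending to one. On it, \eqref{theta} gives $\theta=O(\xi/\ell)$. For $z\ge\eta f$ we have $\log(e/z)=O(\ell)$. Lemma~\ref{lem}(ii) then gives $\bar F_{\hat\nu}(t(z))\le(1+o(1))z\le q'z/q_1$, which is \eqref{P1}.

For \eqref{P2}, put $\nu_j=\|\hat P^\perp(u_j+\delta_j)\|^2$, $\nu_j^\circ=\|P_0^\perp\delta_j\|^2$, $\Lambda=a\ell\sqrt p$ and $\nu_j'=\min\{\nu_j^\circ,\Lambda\}$. A regular $j$ has $\sqrt{\nu_j}\ge(1-a\theta)\sqrt{\nu_j'}-\sqrt{\hat\nu}$. Therefore
\[
\nu_j\ge\nu_j'-2a\theta\Lambda-2\sqrt{\hat\nu\Lambda}\ge\nu_j'-O(a^2\xi\sqrt p).
\]
Since $a^2\xi\to0$, Lemma~\ref{lem}(i) gives $\bar F_{\nu_j}\ge\bar F_{\nu_j'}-o(1)$. This is \eqref{P2} when $\nu_j^\circ\le\Lambda$. Otherwise $\nu_j'=\Lambda$. The squared norm with this noncentrality has mean $p+\Lambda$ and variance $p+2\Lambda$, while $t(z)^2\le p+o(\Lambda)$ by Lemma~\ref{lem}(ii). Chebyshev's inequality gives $\bar F_\Lambda(t(z))=1-o(1)$, so \eqref{P2} holds in this case too.

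\emph{Setting (b).} The candidates form a bounded subset of a fixed Euclidean space, so $B$ is at most a power of $\log n$ and $h\to0$. The net point $P$ nearest to $P_0$ has $\nu(P)\le\kappa d/(\gamma\log^2n)=o(\tau)$. On the event \eqref{sandwich}, we get $\hat f(\hat P)\le f+o(1)$, $\hat\nu=O(\tau)$ and $\theta=O(\sqrt\tau)$. Take $a=\tau^{-1/4}$, so that $a\theta\to0$.

For a test noise vector $\epsilon$ we have $\|\hat P^\perp\epsilon\|\le\|P_0^\perp\epsilon\|+\theta\|\epsilon\|$. The distribution function of $\|P_0^\perp\epsilon\|$ is uniformly continuous, so
\[
\PP'\big(\|\hat P^\perp\epsilon\|+\sqrt{\hat\nu}>t(z)\big)\le z+o(1)\le q'z/q_1,
\]
where the last step uses $z\ge\eta\gamma$. This gives \eqref{P1}. A regular $j$ has $\|\delta_j\|\le a(y_j^\circ+\|\epsilon_j\|)$, and hence
\[
y_j\ge y_j^\circ-\theta\|\delta_j+\epsilon_j\|-\sqrt{\hat\nu}\ge(1-a\theta)y_j^\circ-(a+1)\theta\|\epsilon_j\|-\sqrt{\hat\nu}.
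\]
Also $t(z)\le t(\eta\gamma)$ is bounded. Outside an event of probability $o(1)$, the inequalities $y_j\le t(z)<y_j^\circ$ therefore force $y_j^\circ\in(t(z),t(z)+o(1)]$. This puts $P_0^\perp\epsilon_j$ in a translated spherical shell of volume $o(1)$. That vector has a fixed density on $\col(A_0)^\perp$, so the probability is $o(1)$ uniformly over translates. This gives \eqref{P2}.

\emph{Comparison with the oracle.} Let $S(z)$ count the indices $j\in\mathcal U$ with $y_j>t(z)$, and let $S_1(z)$ count the contaminated ones among them. Define $S^\circ$ and $S_1^\circ$ in the same way from all $n$ values $y_j^\circ$. Taking $r=S(z)$ in \eqref{P1}, the definition of the step-up rule shows that, for $z\in[\eta f,1)$,
\begin{equation}\label{self}
S(z)\ge nz/q_1\quad\Longrightarrow\quad|\mathcal R\setminus H|\ge S_1(z).
\end{equation}
Let $R^\circ$ be the number of observations the oracle discards. By passing to subsequences, we may assume that $f$ is bounded away from zero or tends to zero.

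Suppose first that $f$ is bounded away from zero. The empirical distribution function of independent variables is uniformly within $o_P(1)$ of its mean, whatever their distributions. This follows from Chebyshev's inequality on a grid of quantiles of the mean distribution, together with monotonicity. With \eqref{P2}, it gives
\[
S(z)\ge S^\circ(z)-o_P(n),\qquad S_1(z)\ge S_1^\circ(z)-o_P(n),
\]
uniformly in $z\in[\eta f,1)$. Put $z^\circ=q_0R^\circ/n$. If $z^\circ<\eta f$, the oracle discards fewer than $\eta k/q_0$ observations. Otherwise $S^\circ(z^\circ)=nz^\circ/q_0$, and so $S(z^\circ)\ge nz^\circ/q_1$ outside an event of vanishing probability. By \eqref{self}, we then discard at least $S_1^\circ(z^\circ)-o_P(k)$ contaminated observations, while the oracle discards $S_1^\circ(z^\circ)$. Hence $\Pow\ge\Pow^\circ(q_0)-\eta/q_0-o(1)$.

Suppose next that $f\to0$, which occurs only in setting (a). Using \eqref{self} at $z=\eta f$ gives $|\mathcal R\setminus H|\ge S_1(\eta f)-\eta k/q_1$, whether or not its hypothesis holds. By \eqref{P2},
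\begin{equation}\label{ours}
\Pow\ge\frac1k\sum_{j\notin H}\bar F_{\nu_j^\circ}(t(\eta f))-\frac\eta{q_1}-o(1).
\end{equation}
Take $\eta\le(1-q_0)/2$. If $R^\circ=r>k/\eta$, then at least $(1+q_0)r/2$ clean values $y_j^\circ$ exceed $t(q_0r/n)$. Their number is binomial with mean at most $q_0r$. By Chernoff's bound this has probability at most $e^{-c_0r}$, where $c_0>0$ depends only on $q_0$. If $R^\circ\le k/\eta$, every observation the oracle discards has $y_j^\circ>t(f/\eta)$. Thus
\begin{equation}\label{theirs}
\Pow^\circ(q_0)\le\frac1k\sum_{j\notin H}\bar F_{\nu_j^\circ}(t(f/\eta))+\sum_{r>1/\eta}e^{-c_0r}.
\end{equation}
By Lemma~\ref{lem}(iii) with $C=\eta^{-2}$, the averages in \eqref{ours} and \eqref{theirs} differ by $o(1)$. In both cases, letting $n\to\infty$ and then $\eta\to0$ proves the theorem. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}
(a) Consider a second problem whose signal subspace contains $e$. Give it the signal $u_j'=be$ for all $j$, the interference $\delta_j'=u_j-be\ne0$ for $j\in H$, and $\delta_j'=0$ otherwise. Its clean set is the complement of $H$. It satisfies \eqref{papr} because $\Sigma'=(k/n)b^2ee^*$ and $\kappa k\ge n$. The data have the same distribution in the two problems, and the two false discovery proportions sum to $\mathbf 1\{\mathcal R\ne\emptyset\}$. Hence
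\[
\PP(\mathcal R\ne\emptyset)\le q\,\frac{n-k}n+q\,\frac kn=q.
\]
In the first problem, $y_j^\circ\ge b-\|\epsilon_j\|$ for contaminated $j$, and the oracle's weights do not depend on $b$. Its power therefore tends to one.

(b) Take orthonormal $e_0,\dots,e_d$ and disjoint sets $J_0,\dots,J_d$ of size $k$. Let the noiseless value of $X_j$ be $be_l$ for $j\in J_l$, and zero elsewhere. For $i\in\{0,1\}$, regard the values on $J_i$ as interference and all others as signal. Both problems have $k$ contaminated observations. Both satisfy \eqref{papr}, with $\Sigma=(k/n)b^2\sum_{l\ne i}e_le_l^*$. Every index is clean in at least one of them, so the two false discovery proportions sum to at least $\mathbf 1\{\mathcal R\ne\emptyset\}$. Thus $\PP(\mathcal R\ne\emptyset)\le2q$. The oracle's power tends to one as in part (a). \qed

\subsection*{Proof of Proposition~\ref{prop}}
Fix $b$ and the noise, and let $b'\to\infty$. Projecting onto $X_1$ and taking $\Delta=0$ shows that the minimum of \eqref{obj} is at most $\frac12\sum_{j\ge2}\|X_j\|^2$, which does not depend on $b'$. The objective is at least $\frac12\|P^\perp(X_1-\Delta_1)\|^2+\lambda_1\|\Delta_1\|$. So $\|P^\perp X_1\|$ stays bounded at minimizers, which forces $P\to e_2e_2^*$.

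On the event $\max_j\|\epsilon_j\|<b-\lambda_1$, it follows that $\|P^\perp X_j\|>\lambda_1$ for every $j\ge2$ once $b'$ is large. Such a column cannot have $\Delta_j=0$. Indeed, moving $\Delta_j$ a small distance $s$ along $P^\perp X_j$ lowers the quadratic term by $s\|P^\perp X_j\|-s^2/2$ and raises the penalty by at most $\lambda_1s$. All $n-1$ clean observations are then discarded. The probability of the event tends to one as $b\to\infty$, and Fatou's lemma gives the claim. \qed

\end{document}
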